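# Learning Mixed Equilibria from Private Experience

Claude

*Autonomous unpublished manuscript*

Two large populations are repeatedly matched at random to play a game. Each agent follows unmodified fictitious play and sees only her own matches. We ask whether differences in experience can do the work usually assigned to payoff shocks, and make current behavior converge to a mixed equilibrium. In every 2 × 2 game whose only equilibrium is completely mixed, they can: aggregate behavior converges to that equilibrium if and only if, at some date, one population fails to act unanimously. In almost every zero-sum game with a unique, completely mixed equilibrium, of any size, the equilibrium is locally stable. We also determine the speed of learning. In matching pennies the exponent is $1/2-1/\pi$. *Journal of Economic Literature* Classification Numbers: C72, D83.

## 1. Introduction

A mixed equilibrium is often read as a description of a population in which different people choose different pure actions. Why would people with the same payoffs divide themselves in just the right proportions? The standard answer in learning theory is that their payoffs are not quite the same. Fudenberg and Kreps (1993) observed that under fictitious play (Brown, 1951) historical frequencies may converge while behavior cycles forever. To obtain convergence of behavior, they added private payoff shocks in the manner of Harsanyi (1973).

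Their paper contains another source of private information. To justify myopia, they describe large, randomly matched populations in which each agent remembers only her own encounters (their Section 4, Story 3). Agents in this story hold different beliefs because they have met different people. This paper asks whether the story makes the payoff shocks unnecessary.

There is reason for doubt. Sampling error in beliefs vanishes like $t^{-1/2}$, and the cycles of fictitious play in matching pennies have an amplitude of the same order. Moreover, a population generates sampling error only while its members disagree. We nonetheless establish three results.

(1) In the 2 × 2 games of Fudenberg and Kreps's global convergence theorem, one date of disagreement, involving any positive fraction of one population, makes aggregate behavior converge to the exact equilibrium.

(2) In almost every zero-sum game with a unique, completely mixed equilibrium, that equilibrium is locally stable. The underlying reason is that an action cannot be perfectly correlated with the Gaussian signal that prompts it.

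(3) These correlations determine the speed of learning. In matching pennies the distance from equilibrium is either $t^{-(1/2-1/\pi)+o(1)}$ or $O(t^{-1/2})$, and the slower rate does occur.

Convergence with shocks of fixed size has been extended by Kaniovski and Young (1995), who also allow noise from samples of fixed size, and by Benaïm and Hirsch (1999), Ellison and Fudenberg (2000), and Hofbauer and Sandholm (2002). Fudenberg and Takahashi (2011) allow personal histories, and Hu *et al.* (2023) allow a continuum of priors. Both retain smoothed best responses, so that heterogeneity washes out and the limit is a perturbed equilibrium. Exact convergence of behavior can also be obtained by redesigning the players' rule (e.g., Swenson *et al.*, 2015; Daskalakis and Panageas, 2019). Here the rule and the payoffs are left alone.

The closest antecedent is Hopkins (1999), to whom we owe the idea that dispersed beliefs smooth the aggregate response of exact fictitious players; see also Perepelitsa (2019). Hopkins places the aggregate dynamic in a class of evolutionary dynamics and gives stability conditions valid for the whole class. In our games the leading-order dynamic is neutral, and the outcome depends on how dispersion is itself produced by play. Fudenberg and Levine (1993) obtain mixing from differing experiences in a model of steady states. That noise of order $\sqrt t$ improves fictitious play goes back to Hannan (1957), and Li and Tewari (2018) generate such noise by deliberate resampling; their results concern regret. As far as we know, (1)–(3) are new.

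Section 2 gives the model, and Section 3 approximates aggregate behavior. Section 4 treats local stability and rates, and Section 5 treats global convergence. Section 6 discusses the role of privacy and the limits of the analysis. Longer proofs are in the Appendix.

## 2. Formulation

Fix a two-player game with $n\ge2$ actions for each player. A continuum of row agents and a continuum of column agents are matched at random at dates $t=0,1,\ldots$. Each agent has a nonzero *initial weight vector* $\eta\in\mathbb R^n_+$. In each population the distribution of $\eta$ is arbitrary, with bounded support.

At each date an agent adds to $\eta$ the counts of the actions of her own past partners, normalizes, and chooses a best response. Ties are broken by a lottery, possibly degenerate, that depends only on her population and on the set of best responses.

*Aggregate behavior* is the pair $(x_t,y_t)$ of distributions of the actions chosen at date $t$. Formally, let $N_t$ be a sum of independent random unit vectors with distributions $y_0,\ldots,y_{t-1}$, independent of $\eta$. Then $x_t$ is the distribution of the row agent's choice given $\eta+N_t$, and $y_t$ is defined symmetrically. This recursion is deterministic.

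It is also the limit of finite populations with independently drawn weights. A date-$t$ choice depends on at most $2^t$ agents. For two given choices, all the agents involved are distinct with probability tending to one as the populations grow. Hence the date-$t$ action shares converge in probability to $(x_t,y_t)$.

All our games have a unique equilibrium $(x^*,y^*)$, which is completely mixed. We write
$$d_t=|x_t-x^*|+|y_t-y^*|.$$
Since $d_t$ concerns current play, $d_t\to0$ means that the distribution of outcomes in current matches converges to the equilibrium distribution.

A tilde marks the column population's version of an object, and $\Delta f_t=f_{t+1}-f_t$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c$ and $C$ may change from line to line.

## 3. Aggregate Behavior in Zero-Sum Games

Call a zero-sum game with matrix $A$ *interior* if it has a unique equilibrium and that equilibrium is completely mixed. Fix such a game, and let $V=\{z\in\mathbb R^n:\sum_j z_j=0\}$. Since $Ay^*$ is a constant vector, a row agent maximizes $(AZ_t)_i$, where
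$$Z_t=\theta+N_t-ty^*\in V,\qquad \theta=\eta-\Big(\sum_j\eta_j\Big)y^*.$$
With $\Gamma(y)=\operatorname{diag}(y)-yy^\top$, put
$$\alpha_t=t^{-1/2}\sum_{k<t}(y_k-y^*),\qquad \Sigma_t=t^{-1}\sum_{k<t}\Gamma(y_k),$$
and let $\kappa_t$ be $t^{-1}$ times the third cumulant tensor of $N_t$. Then $Z_t/\sqrt t$ is roughly normal with mean $\alpha_t$ and covariance $\Sigma_t$.

### The Gaussian Response

Let $\xi$ be centered normal on $V$ with nonsingular covariance $\Sigma$. Let $Q(z,\Sigma)$ be the distribution of the maximizer of $(A(z+\xi))_i$, and let
$$\Psi(z,\Sigma)=\mathbf E\max_i\,(A(z+\xi))_i .$$
Define $\tilde Q$ and $\tilde\Psi$ using $-A^\top$. For $\delta\in V$,
$$D_z\Psi\cdot\delta=(Q-x^*)^\top A\delta,\qquad D_z\tilde\Psi\cdot\delta=-\delta^\top A(\tilde Q-y^*).\tag{3.1}$$

If $0\ne z\in V$, then $x^{*\top}Az=0$, while $Az\ne0$ by uniqueness of equilibrium. So $\max_i(Az)_i\ge c|z|$. Its Gaussian average $\Psi$ is therefore smooth and coercive, with positive definite Hessian. The minimizer $z^*(\Sigma)$ is smooth in $\Sigma$, and by (3.1) it is the unique solution of $Q(z,\Sigma)=x^*$.

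Let $J=D_zQ$ at $\Sigma=\Gamma(y^*)$ and $z=z^*(\Sigma)$. Let $\tilde J$ be its counterpart at $\Gamma(x^*)$, and let $K$ and $\tilde K$ be the Hessians of $\Psi$ and $\tilde\Psi$ at these points. By (3.1),
$$K(u,\tilde Jv)=(Ju)^\top A\tilde Jv=-\tilde K(v,Ju).$$
The singular value decomposition thus provides bases, orthonormal for $K$ and $\tilde K$ respectively, in which
$$\tilde J=\Omega,\qquad J=-\Omega,\qquad \Omega=\operatorname{diag}(\omega_1,\ldots,\omega_{n-1}),\quad\omega_i>0.\tag{3.2}$$

**Definition.** The numbers $\omega_i$ are the *frequencies* of the game; their squares are the eigenvalues of $-\tilde JJ$. The game is *nonresonant* if its frequencies are distinct.

**Lemma 3.1.** *Every frequency of an interior game is less than one.*

*Proof.* Let $\xi$ have covariance $\Gamma(y^*)$, and let $\chi$ be the unit vector of the action chosen at $z^*+\xi$. Then $\chi$ has mean $x^*$ and covariance $\Gamma(x^*)$. Differentiating the normal density gives $J\,\Gamma(y^*)=\operatorname{Cov}(\chi,\xi)$.

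For nonzero $f,g\in V$, the variable $f\cdot\chi$ takes finitely many values and $g\cdot\xi$ is normal, so their correlation is less than one in absolute value. Hence $\Gamma(x^*)^{-1/2}J\,\Gamma(y^*)^{1/2}$ has norm less than one on $V$. So does $\Gamma(y^*)^{-1/2}\tilde J\,\Gamma(x^*)^{1/2}$, and the product of the two is similar to $\tilde JJ$. ∎

**Lemma 3.2.** *The nonresonant games form an open set of full measure among the interior $n\times n$ games.*

### The Error in the Approximation

The error in the central limit theorem has the same order as the effects we study, so we need its form. The sequence $\beta_t$ below arises because counts are integers.

**Lemma 3.3.** *Fix an interior game, the distribution of weights, and the tie-breaking rule. There are smooth functions $G_0,G_1$ and a bounded vector sequence $\beta_t$, with $\sup_t|m^{-1}\sum_{j<m}\beta_{t+j}|\to0$ as $m\to\infty$, such that*
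$$x_t=Q(\alpha_t,\Sigma_t)+t^{-1/2}\big[G_0(\alpha_t,\Sigma_t,\kappa_t)+G_1(\alpha_t,\Sigma_t)\beta_t\big]+o(t^{-1/2}).$$
*For each $c>0$, this holds uniformly over all $y_0,\ldots,y_{t-1}$ for which the off-diagonal entries of $\Sigma_t$ are at most $-c$, and the bracket is uniformly bounded. If $A$ is rational, then $\beta_t$ is periodic and the remainder is $O(1/t)$.*

## 4. Local Stability and the Speed of Learning

Like Fudenberg and Kreps, we define local stability by starting the process after a long history. Suppose that aggregate behavior before date $t_0$ is prescribed arbitrarily, that agents observe their partners as usual, and that they follow fictitious play from $t_0$ on.

**Definition.** The equilibrium is *locally stable* if for every $\delta>0$ there is a $\delta'>0$ with the following property. If $t_0\ge1/\delta'$ and $d_t\le\delta'$ for all $t\le t_0$, then $d_t\le\delta$ for all $t$, and $d_t\to0$.

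Such histories exist. By Lemma 3.3, it suffices to prescribe $y_k=y^*+t_0^{-1/2}z$ and $x_k=x^*+t_0^{-1/2}\tilde z$, with $t_0$ large and $z,\tilde z$ near $z^*(\Gamma(y^*))$ and $\tilde z^*(\Gamma(x^*))$. Any prescribed history can be absorbed into the distribution of initial weights.

**Proposition 4.1.** *The equilibrium of every nonresonant interior game is locally stable.*

**Proposition 4.2.** *Take a nonresonant interior game with rational payoffs, and any path with $d_t\to0$. Then*
$$d_t\le t^{-(1-\omega_{\max}^2)/2+o(1)}.$$
*Moreover, either $d_t=O(t^{-1/2})$ or*
$$d_t\ge t^{-(1-\omega_{\min}^2)/2+o(1)}.$$
*There are $\delta'>0$ and $C$ such that the latter holds whenever $t_0\ge 1/\delta'$, $d_t\le\delta'$ for $t\le t_0$, and $d_{t_0}\ge Ct_0^{-1/2}$.*

The idea is as follows. Let $u$ and $v$ be the deviations of $\alpha_t$ and $\tilde\alpha_t$ from $z^*$ and $\tilde z^*$, in the coordinates of (3.2). The main terms of their motion are
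$$\Delta u_i\approx\frac{\omega_iv_i}{\sqrt t}-\frac{u_i}{2t},\qquad \Delta v_i\approx-\frac{\omega_iu_i}{\sqrt t}-\frac{v_i}{2t}.$$
The first terms take a step along the tangent to a circle. This overshoots, multiplying $u_i^2+v_i^2$ by $1+\omega_i^2/t$, as in the outward spirals of Bailey and Piliouras (2018). The second terms reflect the growing spread of the counts, and multiply it by about $1-1/t$. By Lemma 3.1 the second effect wins. The proof shows that the remaining terms, several of which are just as large, average out.

## 5. Global Convergence in 2 × 2 Games

In this section $x_t$ and $y_t$ are the probabilities of the first actions. The game need not be zero-sum.

**Proposition 5.1.** *Let a 2 × 2 game have only one equilibrium, and let it be completely mixed. Then $(x_t,y_t)\to(x^*,y^*)$ if and only if $0<x_t<1$ or $0<y_t<1$ at some date $t$.*

Necessity is immediate. For the rest, label the actions so that row 1 is optimal when column 1 has probability at least $y^*$, and column 1 is optimal when row 1 has probability at most $x^*$. Best responses are then those of the interior game
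$$A_{ij}=(1_{\{i=1\}}-x^*)(1_{\{j=1\}}-y^*).$$
This game has a single frequency, given by
$$\omega^2=\rho(x^*)\rho(y^*),\qquad \rho(x)=\frac{\varphi(\Phi^{-1}(x))}{\sqrt{x(1-x)}}.$$
Comparing the Gaussian measure of a square with that of its circumscribed disc gives $(2\Phi(a)-1)^2\le1-e^{-a^2}$. Equivalently,
$$\varphi(a)^2\le\frac2\pi\,\Phi(a)(1-\Phi(a)),\tag{5.1}$$
with equality at $a=0$. Propositions 4.2 and 5.1 therefore yield the following.

**Corollary 5.2.** *Suppose also that $x^*$ and $y^*$ are rational and that play is not always unanimous. Let $\gamma=(1-\rho(x^*)\rho(y^*))/2$. Then either $d_t=t^{-\gamma+o(1)}$ or $d_t=O(t^{-1/2})$, and the first case occurs for suitable initial weights. We have $\gamma\ge1/2-1/\pi$, with equality in matching pennies.*

### Preliminaries

Assume from now on that play is not always unanimous. Identify $Z_t$ with its first coordinate, so that a row agent plays row 1 if $Z_t>0$ and row 2 if $Z_t<0$. Its increments are $1-y^*$ or $-y^*$. Choose the sign of $\tilde Z_t$ so that column 1 is played when $\tilde Z_t>0$. Put
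$$q_t=\sum_{k<t}(y_k-y^*),\qquad s_t^2=\sum_{k<t}y_k(1-y_k),$$
$$p_t=-\sum_{k<t}(x_k-x^*),\qquad r_t^2=\sum_{k<t}x_k(1-x_k).$$
These are the means and variances of $Z_t-Z_0$ and $\tilde Z_t-\tilde Z_0$. The first step is to show that any disagreement grows until it is comparable to the cycle.

**Lemma 5.3.** *For all large $t$, $\ |q_t|+|p_t|\le C\sqrt t$ and $\min(s_t,r_t)\ge c\sqrt t$.*

Lemma 3.3 now applies, with leading terms $x_t\approx\Phi(a_t)$ and $y_t\approx\Phi(b_t)$, where $a=q/s$ and $b=p/r$. Without subscripts, $x$ and $y$ will mean $\Phi(a)$ and $\Phi(b)$. Let $a^*=\Phi^{-1}(x^*)$, $b^*=\Phi^{-1}(y^*)$, and
$$h(a)=\int_{a^*}^a(\Phi-x^*)=\varphi(a)-\varphi(a^*)+a(x-x^*).\tag{5.2}$$
Define $\tilde h(b)$ in the same way, and let
$$F=s\,h(a)+r\,\tilde h(b).$$
This is the analogue of Fudenberg and Kreps's Lyapunov function, though here it need not decrease. We must show that $U=F/\sqrt{sr}$ tends to zero.

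### The Averaged System

Over spans of order $\sqrt t$, the variables $F,s,r$ barely change in relative terms, while $(a,b)$ follows
$$\dot a=(y-y^*)/s,\qquad \dot b=-(x-x^*)/r.\tag{5.3}$$
The orbits of (5.3) are the closed convex level curves of $F$. Let $\langle\cdot\rangle$ denote the time average over an orbit. Such averages depend only on $(F/s,F/r)$, and for smooth integrands they do so smoothly when $F>0$. For continuous $g$,
$$\langle g(a)(y-y^*)\rangle=\langle g(b)(x-x^*)\rangle=0,\tag{5.4}$$
because the integrands are time derivatives. Write
$$X=\langle x(1-x)\rangle,\quad Y=\langle y(1-y)\rangle,\quad \sigma_x^2=x^*(1-x^*),\quad \sigma_y^2=y^*(1-y^*).$$

**Lemma 5.4.** *Every sequence of dates $T\to\infty$ has a subsequence along which the paths $\tau\mapsto T^{-1/2}(F,s,r)_{\lfloor\tau T\rfloor}$ converge, locally uniformly on $[1,\infty)$, to a solution of*
$$2\dot s=\frac Ys,\qquad 2\dot r=\frac Xr,\qquad 2\dot F=\frac{\sigma_y^2\langle\varphi(a)\rangle-\varphi(a^*)Y}{s}+\frac{\sigma_x^2\langle\varphi(b)\rangle-\varphi(b^*)X}{r}.\tag{5.5}$$

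By homogeneity, (5.5) reduces to a system in the plane. The danger is a solution in which the cycle and the dispersion grow in proportion, so that behavior oscillates forever. To exclude it, we compare averages over an orbit with averages over the region it encloses.

**Lemma 5.5.** *Let $D$ be the region enclosed by an orbit of (5.3) with $F>0$, and $|D|$ its area. For continuous $f$,*
$$\frac1{|D|}\iint_D f(a)\,da\,db\le\frac4{\sqrt7}\,\langle f(a)^2\rangle^{1/2},$$
*and likewise for functions of $b$.*

**Lemma 5.6.** *There is no point with $F>0$ at which (5.5) gives $\dot F/F=\dot s/s=\dot r/r$.*

*Proof.* Suppose the common value is $\lambda/2$. Then $Y=\lambda s^2$ and $X=\lambda r^2$, so $\lambda sr=\sqrt{XY}$. In the equation $2\dot F=\lambda F$, write $F=s\langle h\rangle+r\langle\tilde h\rangle$ and use (5.2). Since $\sigma_y^2-Y=\langle(y-y^*)^2\rangle$, and similarly for $x$, we get
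$$\frac{\langle(y-y^*)^2\rangle\langle\varphi(a)\rangle}{s}+\frac{\langle(x-x^*)^2\rangle\langle\varphi(b)\rangle}{r}=\lambda\big[s\langle a(x-x^*)\rangle+r\langle b(y-y^*)\rangle\big].$$
If $\Pi$ is the period of the orbit, Green's theorem gives
$$\Pi\,\langle g(a)(x-x^*)\rangle=r\iint_Dg'(a),\qquad \Pi\,\langle g(b)(y-y^*)\rangle=s\iint_Dg'(b).$$
Let $\bar\varphi_a$ and $\bar\varphi_b$ be the means of $\varphi(a)$ and $\varphi(b)$ over $D$. After multiplication by $\Pi/|D|$, our equation becomes
$$\bar\varphi_b\,\langle\varphi(a)\rangle+\bar\varphi_a\,\langle\varphi(b)\rangle=2\sqrt{XY}.$$
By (5.1), $\langle\varphi(a)^2\rangle\le2X/\pi$ and $\langle\varphi(b)^2\rangle\le2Y/\pi$. Lemma 5.5 then bounds the left side by
$$2\cdot\frac{8}{\pi\sqrt7}\sqrt{XY}.$$
Since $64<7\pi^2$, this is a contradiction. ∎

*Proof of Proposition 5.1.* By Lemma 5.3, for large $t$ the sequence $U_t$ is bounded, $r_t/s_t$ lies in a compact subset of $(0,\infty)$, and $\Delta U_t=O(1/t)$.

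Suppose first that $\liminf U_t>0$, and take a limit solution from Lemma 5.4. Along it, $(F/s,F/r)$ stays in a compact subset of the open quadrant. In the time variable $\int d\tau/(sr)$, which is unbounded because $sr\le\tau/4$, this pair obeys a smooth autonomous equation. By the Poincaré–Bendixson theorem the equation has a rest point or a periodic orbit, and a periodic orbit encloses a rest point. This contradicts Lemma 5.6. Hence $\liminf U_t=0$.

Next consider (5.5) as $U\to0$, with $r/s$ in a compact set. The oscillation becomes harmonic, so
$$s\langle h\rangle\sim r\langle\tilde h\rangle\sim F/2,\qquad \langle a(x-x^*)\rangle\sim2\langle h\rangle,\qquad\langle(y-y^*)^2\rangle\sim2\varphi(b^*)\langle\tilde h\rangle.$$
By (5.2), the first numerator in the equation for $\dot F$ equals
$$\varphi(a^*)\langle(y-y^*)^2\rangle+\sigma_y^2\big(\langle h\rangle-\langle a(x-x^*)\rangle\big).$$
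Treating the second numerator in the same way, we find
$$\frac{\dot U}U=\frac{\varphi(a^*)\varphi(b^*)+o(1)}{sr}-\frac{\sigma_y^2}{2s^2}-\frac{\sigma_x^2}{2r^2}\le-\frac{\sigma_x\sigma_y\,(1-2/\pi+o(1))}{sr}.$$
So there is a $u_0>0$ such that $\dot U<0$ on limit solutions whenever $0<U\le u_0$.

If $\limsup U_t>0$, choose $u<u_0$ with $0<u<\limsup U_t$. Then $U_t$ crosses $[u/2,u]$ upward infinitely often. A crossing that leaves $u/2$ for the last time at date $T$ lasts at least $cT$ dates. Lemma 5.4 gives a limit solution with $U(1)=u/2$ and $U\ge u/2$ on $[1,1+c]$, which is impossible. Thus $U_t\to0$. It follows that $(a_t,b_t)\to(a^*,b^*)$, and so $(x_t,y_t)\to(x^*,y^*)$. ∎

## 6. Remarks and Extensions

### Public Experience

Dispersed priors alone do not give convergence. In the games of Section 5, suppose every agent observes the opposing aggregate, as in Fudenberg and Kreps's Story 2, and suppose $Z_0$ and $\tilde Z_0$ have no atoms. Then $Z_t=Z_0+q_t$ and $\tilde Z_t=\tilde Z_0+p_t$. The function
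$$\mathbf E(Z_0+q)^+-x^*q+\mathbf E(\tilde Z_0+p)^+-y^*p$$
is convex and coercive, with gradient $(x_t-x^*,y_t-y^*)$ at $(q_t,p_t)$. Each step is orthogonal to the gradient, so the function never decreases. Behavior therefore converges to equilibrium only if it is there from the start. Giving the agents more information destroys convergence.

### Individual Frequencies

With private experience, an individual's record need not resemble the equilibrium. In matching pennies, Proposition 5.1 and its proof give $q_t=o(\sqrt t)$ and $s_t^2\sim t/4$. By the invariance principle, $2Z_{\lfloor\tau t\rfloor}/\sqrt t$ converges to Brownian motion. The fraction of dates at which an agent has played heads therefore converges in distribution to the arcsine law. This reverses the two-person model, where each player's frequencies converge and current behavior does not.

### What Remains Open

For $n>2$ our result is local, and it does not cover resonant games such as rock–scissors–paper. The rates require rational payoffs. Finally, the populations become infinite before time does, and we make no claim about the long run in a population of fixed finite size.

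## Appendix: Proofs Omitted in the Text

### Proof of Lemma 3.2

An interior game is specified by $x^*$, $y^*$, its value, and an arbitrary nondegenerate bilinear form on $V$. These games form an open set with two components, which are exchanged by swapping two rows. Each $Q_i$ is a normal orthant probability, and so is real analytic in the parameters. By the implicit function theorem, so is the discriminant of the characteristic polynomial of $\tilde JJ$. It therefore suffices to find one nonresonant game.

Take $x^*=y^*=(2^{-1},2^{-2},\ldots,2^{1-n},2^{1-n})$. For $k<n$, let $f_k=(0,\ldots,0,1,-1,\ldots,-1)$, with the $1$ in place $k$. Let $A=\sum_k\varepsilon^kf_kf_k^\top$. Under $\Gamma(y^*)$, the coordinates $\zeta_k=f_k\cdot z$ are uncorrelated, with variances $\sigma_k^2=2^{1-k}$.

As $\varepsilon\to0$, the best response converges almost everywhere to the first $k$ with $\zeta_k>0$, or to $n$ if there is none. Hence $Q$ converges, with its derivatives, to the map given by
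$$f_k\cdot Q=\big(2\Phi(\zeta_k/\sigma_k)-1\big)\prod_{l<k}\big(1-\Phi(\zeta_l/\sigma_l)\big).$$
This map equals $x^*$ at $\zeta=0$, where its Jacobian is diagonal with entries $\sigma_k\sqrt{2/\pi}$. The column Jacobian is the negative of this one. So the frequencies converge to the distinct numbers $\sigma_k\sqrt{2/\pi}$. ∎

### Proof of Lemma 3.3

Identify $V$ with $\mathbb R^m$, $m=n-1$, by dropping the last coordinate, and condition on $\theta$. Then $Z_t$ lives on the lattice $\Lambda=\theta-ty^*+\mathbb Z^m$. Let $g$ be the $N(0,\Sigma_t)$ density, and put
$$g_1=-\theta\cdot\nabla g-\tfrac16\kappa_t(\nabla,\nabla,\nabla)g,\qquad f(z)=t^{-m/2}\,(g+t^{-1/2}g_1)\big(z/\sqrt t-\alpha_t\big).$$

*Step 1: The local expansion.* We claim that
$$\sum_{z\in\Lambda}|\mathbf P(Z_t=z)-f(z)|=O(1/t).$$
The argument is the usual one (Bhattacharya and Ranga Rao, 1976, Section 22). We indicate it because our summands are not identically distributed. With $\zeta_n=0$,
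$$\Big|\sum_jy_je^{i\zeta_j}\Big|^2=1-4\sum_{j<l}y_jy_l\sin^2\frac{\zeta_j-\zeta_l}2 .$$
So the characteristic function of $N_t$ has modulus at most $Ce^{-ct|\zeta|^2}$ on $[-\pi,\pi]^m$, even if up to $m+1$ factors are omitted.

Center $N_t$ and scale it by $\sqrt t$. For $|\zeta|\le t^{1/7}$, expand the logarithm of the characteristic function through third order. The remainder and its derivatives up to order $m+1$ are $O((1+|\zeta|)^4/t)$. On the rest of the scaled cube, the characteristic function and these derivatives are smaller than any power of $t$. Fourier inversion, followed by a Taylor expansion in $\theta/\sqrt t$, gives
$$|\mathbf P(Z_t=z)-f(z)|\le Ct^{-1-m/2}\big(1+|z/\sqrt t-\alpha_t|\big)^{-m-1}.$$
Summing proves the claim.

*Step 2: From sums to integrals.* Action $i$ is optimal on a simplicial cone $\mathcal C$. Let $\chi(z)$ be the probability that $i$ is chosen at $z$, and let $\bar\chi(z)$ be the volume of the part of $\mathcal C$ in the unit cube centered at $z$. Then
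$$\sum_{\Lambda} f\bar\chi=\int_{\mathcal C}f+O(1/t).$$
Indeed, interior cubes contribute errors of order $|\nabla^2f|$, boundary cubes contribute errors of order $|\nabla f|$, and each total is $O(1/t)$. The integral is $Q_i(\alpha_t,\Sigma_t)$ plus $t^{-1/2}$ times a bounded smooth function, affine in $\theta$.

*Step 3: The facets.* It remains to sum $f\,(\chi-\bar\chi)$. Points within a bounded distance of a face of codimension two contribute $O(1/t)$. Elsewhere, $\chi-\bar\chi$ vanishes except near a facet, lying in a hyperplane $\ell\cdot z=0$. There it equals $\psi(\ell\cdot z)$, where $\psi$ is bounded, compactly supported, and continuous except at zero.

Reorder coordinates and scale $\ell$ so that $\ell_1=1$. At a total cost of $O(1/t)$, replace $f$ by its leading term, evaluated at the point of the hyperplane with the same $z_2,\ldots,z_m$. Summing over $z_1$ then replaces $\psi$ by its periodization $\sum_j\psi(\cdot+j)$.

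Let $\mathcal H$ be the closed subgroup of $\mathbb R/\mathbb Z$ generated by $\ell_2,\ldots,\ell_m$, and let $\bar\psi(w)$ be the mean of the periodization over $w+\mathcal H$. By Weyl's theorem, the average over a large box of values of $(z_2,\ldots,z_m)$ approaches $\bar\psi(\ell\cdot\theta-t\ell\cdot y^*)$, uniformly in the position of the box. Since $f$ varies on the scale $\sqrt t$, the facet contributes
$$t^{-1/2}\,\bar\psi(\ell\cdot\theta-t\ell\cdot y^*)\int_{\text{facet}}g(z-\alpha_t)\,dz_2\cdots dz_m+o(t^{-1/2}).$$
When $m=1$, the integral is evaluation at zero. If $\ell$ is rational, a box of fixed size gives the exact average, and the error is $O(1/t)$.

Now average over $\theta$. The sequence $\mathbf E\,\bar\psi(\ell\cdot\theta-t\ell\cdot y^*)$ is periodic if $\ell\cdot y^*$ is rational, as it is when $A$ is rational. Otherwise its moving averages converge uniformly, again by Weyl's theorem. Absorb its mean into $G_0$, and let the rest be a coordinate of $\beta_t$. ∎

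### Proof of Propositions 4.1 and 4.2

Let $u=\alpha_t-z^*(\Sigma_t)$ and $v=\tilde\alpha_t-\tilde z^*(\tilde\Sigma_t)$. For small $\nu$, call a date *$\nu$-regular* if $t^{-1/2}$, $|u|$, $|v|$, $|\Sigma_t-\Gamma(y^*)|$, and $|\tilde\Sigma_t-\Gamma(x^*)|$ are all at most $\nu$. Steps 1–3 concern such dates. The vector $\lambda_t=(\Sigma_t,\tilde\Sigma_t,\kappa_t,\tilde\kappa_t)$ consists of running averages, so $\Delta\lambda_t=O(1/t)$.

If $A$ is rational, put $e_t=t^{-1/2}$. Otherwise fix any small $e>0$ and put $e_t=e$. In that case the estimates hold beyond a date depending on $e$, with constants that do not depend on $e$.

*Step 1: A change of variables.* Write $\hat x(u)=Q(z^*(\Sigma_t)+u,\Sigma_t)$, and define $\hat y(v)$ similarly. We have
$$\Delta\alpha_t=\frac{y_t-y^*}{\sqrt t}-\frac{\alpha_t}{2t}+O(t^{-3/2}),\qquad\Delta\Sigma_t=\frac{\Gamma(y_t)-\Sigma_t}{t+1}.$$
Lemma 3.3 for the column population gives
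$$\Delta u=\frac{\hat y(v)-y^*}{\sqrt t}+\frac1t\Big[-\frac u2+R(v,\lambda_t)+R_1(v,\lambda_t)\tilde\beta_t\Big]+O(e_t/t),$$
with $R$ and $R_1$ smooth.

The difference between $\tilde\beta_t$ and its forward moving average of fixed length has the form $\Delta B_t$, with $B_t$ bounded. For a suitable length, that average is smaller than $e$, and in the rational case it is zero. Replacing $u$ by $u-t^{-1}R_1B_t$ therefore removes the term in $\tilde\beta_t$. Treat $v$ in the same way.

Next replace $v$ by $v+t^{-1/2}g(\lambda_t)$, where $g$ solves $D\hat y(0)\,g=R(0,\lambda_t)$, and make the corresponding change in $u$. These shifts have increments $O(t^{-3/2})$. They replace $R$ by $R-D\hat y(v)g$, which vanishes at $v=0$. In the new variables, with $\varepsilon=|u|+|v|$,
$$\begin{aligned}\Delta u&=t^{-1/2}(\hat y(v)-y^*)+t^{-1}(-u/2+M_tv)+O\big((\varepsilon^2+e_t)/t\big),\\ \Delta v&=t^{-1/2}(\hat x(u)-x^*)+t^{-1}(-v/2+\tilde M_tu)+O\big((\varepsilon^2+e_t)/t\big),\end{aligned}\tag{A.1}$$
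where $M_t$ and $\tilde M_t$ are smooth functions of $\lambda_t$. The variables have moved by $O(t^{-1/2})$, so
$$c\varepsilon-Ct^{-1/2}\le d_t\le C\varepsilon+Ct^{-1/2}.\tag{A.2}$$

*Step 2: The energy.* Let
$$H=\Psi(z^*(\Sigma_t)+u,\Sigma_t)-\Psi(z^*(\Sigma_t),\Sigma_t)+\text{the corresponding column term}.$$
In the coordinates of (3.2), $H=\frac12(|u|^2+|v|^2)(1+O(\nu))$. Also $\hat y-y^*=\Omega v+O(\nu\varepsilon)$ and $\hat x-x^*=-\Omega u+O(\nu\varepsilon)$.

Expand $\Delta H$ using (A.1). By (3.1), the first-order terms in $t^{-1/2}$ cancel exactly. The derivatives of $H$ in the covariances are $O(\varepsilon^2)$, and the covariances move by $O(\nu/t)$. Using $\varepsilon e_t\le\nu\varepsilon^2+e_t^2/\nu$, we obtain
$$t\,\Delta H=-\tfrac12\sum_i(1-\omega_i^2)(u_i^2+v_i^2)+u^\top(M_t+\tilde M_t^\top)v+O(\nu\varepsilon^2+e_t^2/\nu).$$

*Step 3: Removing the cross term.* Choose symmetric matrices $P_t$ and $S_t$, linear in $M_t+\tilde M_t^\top$, such that
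$$P_t\Omega-\Omega S_t=-(M_t+\tilde M_t^\top).$$
For $i\ne j$, the equations for entries $(i,j)$ and $(j,i)$ have determinant $\pm(\omega_i^2-\omega_j^2)\ne0$. The diagonal equations are solvable because $\omega_i>0$. Put
$$H^\circ=H+\tfrac12t^{-1/2}\big(u^\top P_tu+v^\top S_tv\big).$$
By (A.1), the increment of the added term cancels the cross term, within the same error. Thus $H^\circ=\frac12(|u|^2+|v|^2)(1+O(\nu))$, and
$$t\,\Delta H^\circ=-\tfrac12\sum_i(1-\omega_i^2)(u_i^2+v_i^2)+O(\nu H^\circ+e_t^2/\nu).\tag{A.3}$$

*Step 4: Stability.* By Lemma 3.1, we can fix $\nu$ so small that (A.3) gives $t\Delta H^\circ\le-cH^\circ+Ce^2$ for any given $e>0$ and all large $t$.

Under the hypotheses of local stability, Lemma 3.3 and (3.1) show that the gradients of $\Psi$ and $\tilde\Psi$ at date $t_0$ are $O(\delta'+t_0^{-1/2})$. By convexity and nonsingularity of the Hessians, so is $\varepsilon$. While dates remain regular, $H^\circ_t\le\max(H^\circ_{t_0},Ce^2)$. Hence $\varepsilon$ and $d_t$ are $O(\delta'+t_0^{-1/2}+e)$. The same bound holds for the deviations of $\Sigma_t$ and $\tilde\Sigma_t$, which are averages of the $\Gamma(y_k)$ and $\Gamma(x_k)$.

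For small $e$ and $\delta'$, induction shows that every later date is regular and that $d_t\le\delta$. The recursion then gives $\limsup d_t\le Ce$ for every $e>0$. This proves Proposition 4.1.

*Step 5: Rates.* Let $A$ be rational and $d_t\to0$. For each $\nu$, all late dates are regular. With $E_t=tH^\circ_t$, (A.3) becomes
$$(\omega_{\min}^2-C\nu)E_t-C/\nu\ \le\ t\,\Delta E_t\ \le\ (\omega_{\max}^2+C\nu)E_t+C/\nu .$$
The upper inequality gives $E_t\le t^{\omega_{\max}^2+o(1)}$. If $E_t$ is bounded, (A.2) gives $d_t=O(t^{-1/2})$. Otherwise $E_t$ exceeds $\nu^{-2}$ at some late date, and from then on $t\Delta E_t\ge(\omega_{\min}^2-2C\nu)E_t$. Hence $E_t\ge t^{\omega_{\min}^2-o(1)}$. By (A.2), these are the stated bounds.

Finally, in the setting of Step 4, the condition $d_{t_0}\ge Ct_0^{-1/2}$ with $C$ large gives $E_{t_0}>\nu^{-2}$. All later dates are regular, so $E_t$ is unbounded. ∎

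### Proof of Lemma 5.3

Each assertion about one population has a counterpart for the other.

*Step 1: $s_t$ and $r_t$ tend to infinity.* The sequence $x_t$ cannot tend to $1$, since the law of large numbers would give $y_t\to0$ and then $x_t\to0$. Similarly it cannot tend to $0$.

Suppose $0<y_k<1$. For $t>k$, the variable $Z_t$ contains an independent Bernoulli summand with parameter $y_k$. So any interval of length less than one has probability at most $\mu=\max(y_k,1-y_k)<1$. A switch to row 1 requires $Z_t\in[-(1-y^*),0]$, and a switch to row 2 requires $Z_t\in[0,y^*]$. Hence $|\Delta x_t|\le\mu$.

If $x_t(1-x_t)$ tended to zero, $x_t$ would therefore tend to $0$ or to $1$. So it does not, and $r_t\to\infty$. In particular some $x_t$ lies in $(0,1)$, and the same argument gives $s_t\to\infty$.

*Step 2: Few agents are nearly indifferent.* Let $g(j)=\mathbf P(j-1<Z_t\le j)$. The characteristic function of the count has modulus at most $\exp(-2s_t^2\sin^2(\zeta/2))$. Inverting and averaging over $\theta$ gives $g(j)\le C/s_t$ and $|g(j+1)-g(j)|\le C_1/s_t^2$.

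If $g(0)\ge8C_1/s_t^2$, then $g(j)\ge g(0)/2$ for $|j|\le g(0)s_t^2/(2C_1)$. In that case both $x_t$ and $1-x_t$ are at least $c\,g(0)^2s_t^2$. In either case, for $s_t\ge1$,
$$\mathbf P(|Z_t|\le1)\le C\left(\frac{\sqrt{\Delta(r_t^2)}}{s_t}+\frac1{s_t^2}\right)\le\frac{C}{s_t}.\tag{A.4}$$

*Step 3: A monotone quantity.* Let
$$W_t=1+\mathbf E[Z_t^+-x^*Z_t]+\mathbf E[\tilde Z_t^+-y^*\tilde Z_t].$$
Since $g\le C/s_t$ and the weights are bounded, $W_t\ge c(|q_t|+|p_t|+s_t+r_t)$.

Let $\chi$ indicate that the agent plays row 1 at date $t$. Then
$$0\le Z_{t+1}^+-Z_t^+-\chi\,\Delta Z_t\le1_{\{|Z_t|\le1\}}.$$
By independence, $\mathbf E[(\chi-x^*)\Delta Z_t]=(x_t-x^*)(y_t-y^*)$. The corresponding column term is its negative. Therefore
$$0\le\Delta W_t\le\mathbf P(|Z_t|\le1)+\mathbf P(|\tilde Z_t|\le1).\tag{A.5}$$

*Step 4: Each cycle adds dispersion.* Fix $t_0$ with $m_0=\min(s_{t_0},r_{t_0})$ large, and let $T>2t_0$. Put $M=W_T$ and $L=2\lceil C_2M\rceil$, where $C_2$ is a large constant. Constants below do not depend on $t_0$ or $T$. We claim that
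$$s_{t+L}^2-s_t^2\ge c\,r_t,\qquad r_{t+L}^2-r_t^2\ge c\,s_t\qquad(t_0\le t\le T-L).\tag{A.6}$$

Let $\delta=\min(y^*,1-y^*)/4$. Since $|q|\le CM$, the mean of $y_k$ over the first half of the window $[t,t+L)$ is within $\delta$ of $y^*$. Only nearly indifferent agents switch actions, so (A.4) gives $|\Delta y_k|\le C/r_t\le\delta$. Hence some $y_k$ in the first half is within $\delta$ of $y^*$. The sequence then stays within $2\delta$ for at least $cr_t$ dates. These fit in the window because $r_t\le CM$. This proves (A.6).

There are two consequences for $2t_0\le t\le T$. First, $\min(s,r)$ rises by at least a constant in each window, so
$$\min(s_t,r_t)\ge\max(m_0,\ ct/M).\tag{A.7}$$
Second, suppose $r_t^2\ge L$. The last $\lfloor r_t^2\rfloor\le t/4$ dates before $t$ come after $t_0$ and contain at least $r_t^2/(2L)$ disjoint windows. Throughout them $r\ge r_t/2$. Thus
$$s_t^2\ge c\,r_t^3/M.\tag{A.8}$$

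*Step 5: Summing.* Sum (A.5) over $2t_0\le t<T$, using (A.4). By (A.7), $\sum s_t^{-2}\le CM/m_0$. By the Cauchy–Schwarz inequality, the dates with $r_t^2<L$ contribute at most
$$(L+1)^{1/2}(CM/m_0)^{1/2}\le CM/\sqrt{m_0}$$
to $\sum\sqrt{\Delta(r_t^2)}/s_t$. By (A.7) and (A.8), the other dates contribute at most
$$\Big(\sum\frac{\Delta(r_t^2)}{s_t^{5/4}}\Big)^{1/2}\Big(\sum s_t^{-3/4}\Big)^{1/2}\le C\big(M^{5/8}T^{1/16}\big)^{1/2}\big(M^{3/4}T^{1/4}\big)^{1/2}.$$
Here we used $\sum\Delta(r_t^2)\,r_t^{-15/8}\le Cr_T^{1/8}\le CT^{1/16}$. Altogether,
$$M\le W_{2t_0}+CM/\sqrt{m_0}+CM^{11/16}T^{5/32}.$$
Choose $t_0$ so that $C/\sqrt{m_0}\le1/2$. Then $M\le C\sqrt T$ for large $T$, which bounds $q_T$ and $p_T$. Finally, (A.7) gives $\min(s_T,r_T)\ge c\sqrt T$. ∎

### Proof of Lemma 5.4

By Lemmas 3.3 and 5.3,
$$x_t=\Phi(a_t)+t^{-1/2}\epsilon_t(a_t)+o(t^{-1/2}),\qquad y_t=\Phi(b_t)+t^{-1/2}\tilde\epsilon_t(b_t)+o(t^{-1/2}).$$
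Here $\epsilon_t$ is smooth in $a$, affine in $\beta_t$, and otherwise depends on $t$ only through parameters with increments $O(1/t)$. The same holds for $\tilde\epsilon_t$.

As a function of $(q,p,s,r)$, $F$ has derivatives $F_q=x-x^*$, $F_{qq}=\varphi(a)/s$, and $F_s=\varphi(a)-\varphi(a^*)$. Up to $o(t^{-1/2})$, Taylor's formula gives $\Delta s=y(1-y)/(2s)$, $\Delta r=x(1-x)/(2r)$, and
$$\begin{aligned}\Delta F={}&\frac{\varphi(a)(y-y^*)^2+(\varphi(a)-\varphi(a^*))\,y(1-y)}{2s}\\&+\frac{\varphi(b)(x-x^*)^2+(\varphi(b)-\varphi(b^*))\,x(1-x)}{2r}\\&+t^{-1/2}\big[(x-x^*)\tilde\epsilon_t(b)-(y-y^*)\epsilon_t(a)\big].\end{aligned}$$
All three increments are $O(t^{-1/2})$. This gives the convergent subsequences.

To identify the limit, fix $L$ and divide the dates into blocks of length $\lfloor L\sqrt T\rfloor$. Within a block, $(a_t,b_t)$ follows Euler's scheme for (5.3), with $s$ and $r$ frozen, up to errors $O(1/T)$ per date. By Gronwall's inequality it stays within $o(1)$ of a solution as $T\to\infty$.

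The periods of these solutions are $O(\sqrt T)$, uniformly. This is because the scaled parameters lie in a compact set, and the period tends to that of the linearized system as $F\to0$. Hence the block average of a continuous function of $(a,b)$ differs from its orbit average by $O(1/L)+o(1)$.

The terms containing $\beta_t$ or $\tilde\beta_t$ average to $o(1)$, as one sees by splitting a block into long subblocks of fixed length. The rest of the last line of $\Delta F$ has orbit average zero by (5.4). Finally,
$$(y-y^*)^2+y(1-y)=\sigma_y^2+(1-2y^*)(y-y^*),$$
so (5.4) reduces the first two lines to the expression in (5.5). Letting $T\to\infty$ and then $L\to\infty$ gives the integral form of (5.5). ∎

### Proof of Lemma 5.5

For $e>0$, let $w(e)$ be the length of the interval $\{b:\tilde h(b)\le e\}$, and let $w_1(e)$ be the corresponding length for $h$. Both functions are increasing and concave, and vanish at zero.

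*Step 1: $w^3$ is convex.* By reflection, assume $b^*\le0$. Let $b_-<b^*<b_+$ solve $\tilde h(b)=e$, and put $l_\pm=|b_\pm-b^*|$ and $u_\pm=|\tilde h'(b_\pm)|$. Then
$$w=l_++l_-,\qquad w'=\frac1{u_+}+\frac1{u_-},\qquad -w''=\frac{\varphi(b_+)}{u_+^3}+\frac{\varphi(b_-)}{u_-^3}.$$
We use three facts.

(a) Since $\varphi(b^*+z)\ge\varphi(b^*-z)$ for $z\ge0$, we have $l_+\le l_-$, and so $w\le2l_-$.

(b) To the left of $b^*$, the function $|\tilde h'|$ is concave. So $\varphi(b_-)l_-\le u_-$ and $l_-u_-\le2e$.

(c) To the right of $b^*$, the function $\tilde h$ is a twice-iterated integral of a log-concave function, and so is log-concave. Hence $e\,\varphi(b_+)\le u_+^2$.

Together these give
$$-ww''\le\frac4{u_+u_-}+\frac2{u_-^2}\le2(w')^2,$$
which is the convexity of $w^3$.

*Step 2: The likelihood ratio.* Put $E(a)=(F-sh(a))/r$. The vertical chord of $D$ at $a$ has length $w(E(a))$. The orbit spends time $s\,w'(E(a))\,da$ in $[a,a+da]$. So the distribution of $a$ over $D$ has density
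$$R=\text{const}\cdot(w/w')(E(a))$$
with respect to its distribution over the orbit. By the Cauchy–Schwarz inequality, it suffices to prove that $\langle R^2\rangle\le16/7$.

Under Lebesgue measure on $a$, the variable $E$ has density proportional to $w_1'((F-rE)/s)$, which is nondecreasing in $E$. Under the orbit distribution, the chord length $w(E(a))$ therefore has a positive, nondecreasing density on $(0,w(F/r))$. Its quantile function $\ell(\tau)$, $0<\tau<1$, is concave and vanishes at zero. Thus $\ell(\tau)/\tau$ is nonincreasing.

Regard $R$ as a function of $\tau$. It is nondecreasing and has integral one. By Step 1,
$$\frac{R(\tau)}{\tau^3}=\text{const}\cdot\frac{(\ell(\tau)/\tau)^3}{(w^3)'\big(w^{-1}(\ell(\tau))\big)}$$
is nonincreasing. So $R-4\tau^3$ has integral zero and changes sign at most once, from positive to negative. Since $R+4\tau^3$ is nondecreasing,
$$\int_0^1R^2\,d\tau-\frac{16}7=\int_0^1(R-4\tau^3)(R+4\tau^3)\,d\tau\le0.\qquad∎$$
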